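# A NECESSARY AND SUFFICIENT CONDITION FOR α-MIXING OF AUTOREGRESSIVE MODELS WITH APPLICATION IN VAREXTROPY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of varextropy for dependent data are studied under α-mixing and then applied to autoregressions. We determine which autoregressions are α-mixing. Consider a stationary causal vector AR(1) process with an invertible coefficient matrix, i.i.d. innovations having a logarithmic moment, and a marginal law not carried by a hyperplane. We prove that it is α-mixing if and only if the noise accumulated over some finite number of steps satisfies Cramér's condition. If this fails, every mixing coefficient equals 1/4. If it holds, the marginal law has a density, and the mixing is geometric exactly when the innovations have a moment of some positive order. The noise need not have an absolutely continuous component. As an application, for every nonnegative α-mixing AR(1) process with such a moment and finite varextropy, the recursive plug-in estimators of varextropy, residual varextropy and past varextropy with bandwidths $j^{-b}$, $0<b<2/3$, are strongly consistent.

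*Keywords:* Strong mixing, Autoregressive process, Cramér's condition, Varextropy function, Kernel estimator.

*2020 MSC:* Primary 60G10, 62M10; Secondary 62G05, 62G20.

## 1. Introduction

For a lifetime $X$ with density $f$ and distribution function $F$, Lad et al. [12] introduced the extropy $J(X)=-\frac12\int f^2$. Vaselabadi et al. [21] studied the corresponding variance, the varextropy

$$VJ(X)=\frac14\left[\int_0^\infty f^3(x)dx-\Big(\int_0^\infty f^2(x)dx\Big)^2\right].\tag{1}$$

The residual and past varextropy at time $t$ are the varextropies of the conditional laws given $X\ge t$ and $X\le t$. Zamini et al. [24] estimated these three quantities under the following dependence condition, due to Rosenblatt [18].

**Definition 1.1.** A stationary sequence $\{X_t\}$ is α-mixing if, as $n\to\infty$,

$$\alpha(n)=\sup\{|P(E\cap E')-P(E)P(E')|:\ E\in\sigma(X_t,t\le0),\ E'\in\sigma(X_t,t\ge n)\}\to0 .$$

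One always has $\alpha(n)\le1/4$. The authors of [24] assume α-mixing, a marginal density and, for almost sure convergence, $\alpha(n)=O(n^{-6})$. Their working model is an AR(1) process. It is therefore natural to ask which autoregressions satisfy these assumptions.

Sufficient conditions have been studied for fifty years. Chanda [4], Gorodetskii [7], Withers [22] and Pham and Tran [16] treated linear processes whose innovations have a suitably regular density. Mokkadem [15] treated ARMA processes with absolutely continuous innovations. Athreya and Pantula [2] showed by Harris recurrence that an AR(1) process with a logarithmic moment is α-mixing if its noise, accumulated over finitely many steps, has an absolutely continuous component. In the other direction, Andrews [1] proved that Bernoulli innovations and a coefficient in $(0,1/2]$ give a process that is not α-mixing. To our knowledge, no necessary and sufficient condition was available, even for the scalar AR(1) model.

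We consider the model

$$X_t=AX_{t-1}+\epsilon_t,\qquad X_t=\sum_{j\ge0}A^j\epsilon_{t-j}\in\mathbb R^d,\tag{2}$$

under the following assumptions:

**B₁:** $A$ is invertible and its eigenvalues have modulus less than one.

**B₂:** The $\epsilon_t$ are i.i.d. with characteristic function $\varphi$, and $E\log^+|\epsilon_0|<\infty$.

**B₃:** The law $\mu$ of $X_0$ is not carried by an affine hyperplane.

Let $e_0,e_1,\dots$ be i.i.d. copies of $\epsilon_0$, independent of the process. Put $S_n=\sum_{0\le j<n}A^je_j$ for $n\le\infty$. A random vector satisfies *Cramér's condition* if the modulus of its characteristic function has upper limit less than one at infinity. We show that (2) is α-mixing exactly when some $S_r$, $r<\infty$, has this property:

$$\limsup_{|\xi|\to\infty}\ \prod_{j=0}^{r-1}\big|\varphi\big((A^{\top})^j\xi\big)\big|<1\quad\text{for some }r\ge1.\tag{C}$$

The hard direction is sufficiency. Under (C) all transition probabilities may be singular, and then Harris recurrence fails. Singular steps can be handled by Fourier analysis for random walks on the circle (Rosenblatt [19]), where the invariant law is uniform and each step contracts $L^2$. In (2) the invariant law is not known to have a density. Moreover, $A$ multiplies the $L^2$ norm of a density by $|\det A|^{-1/2}$ at each step, which may far exceed the gain from (C).

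We remove this loss by showing that half of the innovations already produce a law of full dimension. The other half supply Fourier decay. This division follows Shmerkin's work [20] on Bernoulli convolutions. The entropy arguments draw on Kaimanovich and Vershik [11], Feng and Hu [6] and Hochman [8]. The rounding in Lemma 2.3 is the noise-shaping device of sigma-delta quantization; see Daubechies and DeVore [5].

Section 2 proves the characterization. Section 3 applies it, by standard moment methods, to the plug-in estimators of [24]. Section 4 gives examples.

## 2. Characterization of α-mixing for autoregressive models

Let $\mathbb B$ be the closed unit ball and vol be Lebesgue measure. Put $\lambda=-\log|\det A|$, so that $\mathrm{vol}(A^n\mathbb B)=e^{-\lambda n}\mathrm{vol}(\mathbb B)$. For a finite signed measure $\zeta$, let $\|\zeta\|$ be its total variation norm and $\hat\zeta(\xi)=\int e^{i\langle\xi,x\rangle}d\zeta(x)$. Positive constants $c,C$ may change from line to line and do not depend on $n$.

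**Theorem 2.1.** *Suppose that B₁–B₃ hold.*

*(i) If (C) fails, then $\alpha(n)=1/4$ for every $n\ge1$.*

*(ii) If (C) holds, then $\mu(E)\le C\,\mathrm{vol}(E)^c$ for all Borel sets $E$, and*

$$\alpha(n)\le Ce^{-cn}+C\,P(|X_0|>e^{cn}).\tag{3}$$

*In particular, $\mu$ has a density and the process is α-mixing.*

*(iii) Under (C), $\alpha(n)$ decays geometrically if and only if $E|\epsilon_0|^a<\infty$ for some $a>0$.*

We need four lemmas. In all four, **$A$ is invertible, $\|A\|\le1/2$, and $e_0$ satisfies Cramér's condition.** We write $S=S_\infty$, which has law $\mu$. When $e_0$ is bounded, $R$ denotes a common bound for $|S_n|$, $n\le\infty$.

We use three standard properties of mutual information $I(\cdot\,;\cdot)$: the chain rule, the data processing inequality, and lower semicontinuity under weak convergence of the joint law [17].

**Lemma 2.2.** *Let $e_0$ be bounded and put $\tau(v)=\|\mu*\delta_v-\mu\|$. For every $\eta>0$ there is a basis $v_1,\dots,v_d$ of $\mathbb R^d$ such that $\tau(A^jv_i)\le\eta$ for all $i$ and all $j\ge0$.*

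*Proof.* Write $S=e_0+AS'$, where $S'$ has law $\mu$ and is independent of $e_0$. Let $U$ be an independent uniform vector on $[0,1]^d$, and let $h_n$ be the differential entropy of $A^{-n}S+U$. This vector has a density bounded by one and lies in $(R+\sqrt d)A^{-n}\mathbb B$. Hence $0\le h_n\le\lambda n+C$. Given $e_0$, it is a translate of $A^{-(n-1)}S'+U$, so

$$I(e_0;S+A^nU)=h_n-h_{n-1}.$$

The lower limit of the right side is at most $\lambda$. By lower semicontinuity,

$$I(e_0;S)\le\lambda<\infty.\tag{4}$$

Thus the joint law of $(e_0,S)$ is absolutely continuous with respect to the product of its marginals. Let $\mu_x$ be the law of $x+AS'$. It follows that $\mu_x\ll\mu$ for all $x$ in a set $E$ with $P(e_0\in E)=1$.

Since $L^1(\mu)$ is separable, $E$ is a countable union of sets $E_k$ such that

$$\tau(A^{-1}(x-y))=\|\mu_x-\mu_y\|\le\eta,\qquad x,y\in E_k.$$

Suppose that $\{v:\tau(v)\le\eta\}$ lies in a proper subspace $V$. Then each $E_k$ lies in a coset of $AV$. For $\xi\ne0$ orthogonal to $AV$, the variable $\langle\xi,e_0\rangle$ is therefore purely atomic. Its characteristic function is almost periodic, which contradicts Cramér's condition. So this set contains a basis.

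Finally, $S+Av=e_0+A(S'+v)$ shows that $\tau(Av)\le\tau(v)$. □

We have no control over the shape of this basis. It is therefore essential that $N$ in the next lemma does not depend on it.

**Lemma 2.3.** *For every $\delta>0$ there is an integer $N=N(\delta,A)$ with the following property. Let $v_1,\dots,v_d$ be any basis, let the $k_{ij}$ be independent and uniform on $\{0,\dots,N-1\}$, and put*

$$W_n=\sum_{j=0}^{n-1}\sum_{i=1}^dk_{ij}A^jv_i.$$

*Then there is a constant $C$, which may depend on the basis, such that for every $n$ and every compact set $E$,*

$$P(W_n\in E)\le Ce^{\delta n}\,\mathrm{vol}(E+CA^n\mathbb B).\tag{5}$$

*Proof.* By invertibility and the Cayley–Hamilton theorem, the identity matrix equals $\sum_{l=1}^dc_lA^l$ for some real numbers $c_l$. Put $s=\sum_l|c_l|$. Take further independent variables $u_{ij}$, uniform on $[0,1)$, for $0\le j<n$, and set $u_{ij}=0$ for $j<0$. Define

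$$y_{ij}=k_{ij}+u_{ij}-\sum_{l=1}^dc_lu_{i,j-l},\qquad Y=\sum_{j=0}^{n-1}\sum_{i=1}^dy_{ij}A^jv_i.$$

The added terms cancel except near $j=n$:

$$Y-W_n=\sum_{i}\sum_{j<n}u_{ij}\sum_{l:\ j+l\ge n}c_lA^{j+l}v_i\ \in\ CA^n\mathbb B.\tag{6}$$

Given all variables with second index less than $j$, the vector $(y_{ij})_{i\le d}$ is uniform on a cube of side $N$. So the array $(y_{ij})$ has a density bounded by $N^{-nd}$, supported in $[-s,N+s]^{nd}$. Its law is thus at most $(1+2s/N)^{nd}$ times the uniform law on that cube.

Under the uniform law, the terms of $Y$ with $j=0$ are independent of the others, and their sum has a bounded density. Hence $Y$ has a density bounded by $C(1+2s/N)^{nd}$ under the original law. Choose $N\ge2sd/\delta$ and use (6). □

**Lemma 2.4.** *Let $e_0$ be bounded, let $\delta>0$, and put*

$$H_n=\{x:P(S_n\in x+A^n\mathbb B)>e^{(\delta-\lambda)n}\}.$$

*Then $P(S_n\in H_n)\to0$.*

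*Proof.* Take a maximal family of disjoint sets $x+A^n\mathbb B$ with $x\in H_n$. It has at most $e^{(\lambda-\delta)n}$ members, and the corresponding sets $x+2A^n\mathbb B$ cover $H_n$. Let $E_n$ be the union of the corresponding sets $x+(R+2)A^n\mathbb B$. Since $S-S_n\in RA^n\mathbb B$, we have $P(S_n\in H_n)\le\mu(E_n)$.

Fix $N=N(\delta/2,A)$. Given $\eta>0$, take the basis of Lemma 2.2 and form $W_n$ independently of $S$. By (5),

$$\sup_zP(z-W_n\in E_n)\le Ce^{\delta n/2}e^{(\lambda-\delta)n}e^{-\lambda n}=Ce^{-\delta n/2}.\tag{7}$$

Suppose that $\tau(v)\le\eta$. Each of the laws $\mu*\delta_{kv}$, $0\le k<N$, is within $N\eta$ of their average $\bar\mu$ and has a density $p_k\le N$ with respect to $\bar\mu$. Its relative entropy with respect to $\bar\mu$ is therefore at most

$$\int(p_k-1)^2d\bar\mu\le N\int|p_k-1|\,d\bar\mu\le N^2\eta.$$

The chain rule and the independence of the $k_{ij}$ now give

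$$I(W_n;S+W_n)\le\sum_{i,j}I(k_{ij};S+k_{ij}A^jv_i)\le ndN^2\eta.\tag{8}$$

Consider the set $\{(w,z):z-w\in E_n\}$. It has probability $\mu(E_n)$ under the joint law of $(W_n,S+W_n)$. Under the product of the marginals, its probability is bounded by (7). Data processing yields

$$I(W_n;S+W_n)\ge\mu(E_n)(\delta n/2-\log C)-\log2.\tag{9}$$

From (8) and (9), $\limsup_n\mu(E_n)\le2dN^2\eta/\delta$. Neither $N$ nor $E_n$ depends on $\eta$, so we may let $\eta\to0$. □

**Lemma 2.5.** *Let $e_0$ be bounded or not. For every $\delta>0$ there are events $G_n\in\sigma(e_0,\dots,e_{n-1})$ such that*

$$P(G_n^c)\le Ce^{-cn},\qquad\sup_xP(G_n,\ S_n\in x+A^n\mathbb B)\le Ce^{(\delta-\lambda)n}.\tag{10}$$

*Proof.* First let $e_0$ be bounded. Choose $\gamma\in(0,1)$ with $\gamma(2+\lambda)\le\delta$, and define $H_L$ as in Lemma 2.4 with $\gamma$ in place of $\delta$. If $x+\frac12A^L\mathbb B$ contains a point $y\notin H_L$, then it is contained in $y+A^L\mathbb B$. Covering $(R+1)\mathbb B$ by $C_0$ balls of radius $1/2$, we obtain

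$$\sup_xP\big(S_L\notin H_L,\ S_L\in x+(R+1)A^L\mathbb B\big)\le C_0e^{(\gamma-\lambda)L},\tag{11}$$

where $C_0$ does not depend on $L$. Fix $L$ so large that $2C_0\le e^{\gamma L}$ and $P(S_L\in H_L)\le\gamma/2$.

Put $m=\lfloor n/L\rfloor$ and $T_i=\sum_{j<L}A^je_{iL+j}$ for $0\le i<m$. These are independent copies of $S_L$. Call $i$ good if $T_i\notin H_L$, and let $G_n$ be the event that at least $(1-\gamma)m$ indices are good. Hoeffding's inequality gives the first bound in (10).

If $S_n\in x+A^n\mathbb B$, then $S_{(i+1)L}\in x+(R+1)A^{(i+1)L}\mathbb B$ for every $i<m$. Equivalently,

$$T_i\in A^{-iL}(x-S_{iL})+(R+1)A^L\mathbb B.$$

The centre of this set is determined by $T_0,\dots,T_{i-1}$. Apply (11) successively at the good indices, and sum over the at most $2^m$ possible sets of good indices. This gives

$$P(G_n,\ S_n\in x+A^n\mathbb B)\le(2C_0)^me^{\gamma Lm}e^{-\lambda(1-\gamma)Lm}\le Ce^{(\delta-\lambda)n}.$$

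Now let $e_0$ be unbounded. Put $e_j'=e_j\mathbf 1\{|e_j|\le M\}$ and $p=P(|e_0|>M)$. Truncation changes the characteristic function by at most $2p$. Choose $M$ so large that $e_0'$ satisfies Cramér's condition and, for every $n$, at most $e^{\delta n/2}$ subsets of $\{0,\dots,n-1\}$ have size at most $2pn$.

Let $S_n'$ and $G_n'$ be the sums and events for the truncated variables, with $\delta/2$ in place of $\delta$. Put

$$\mathcal J=\{j<n:|e_j|>M\},\qquad G_n=G_n'\cap\{\#\mathcal J\le2pn\}.$$

Again $P(G_n^c)\le Ce^{-cn}$. Given $\mathcal J$, the vector $S_n-S_n'$ is independent of $(e'_j)_{j<n}$. So for each fixed set $\mathcal J_0$,

$$P(G_n',\ \mathcal J=\mathcal J_0,\ S_n\in x+A^n\mathbb B)\le\sup_yP(G_n',\ S_n'\in y+A^n\mathbb B)\le Ce^{(\delta/2-\lambda)n}.$$

Summing over the admissible sets $\mathcal J_0$ proves (10). □

*Proof of Theorem 2.1.* The process is a Markov chain, so

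$$\alpha(n)=\sup_{E,E'}|P(X_0\in E,X_n\in E')-\mu(E)\mu(E')|;$$

see Bradley [3]. Also, $(X_0,X_n)$ has the law of $(X_0,A^nX_0+S_n)$. We begin with (ii).

**Reduction.** If (C) holds for $r$, it holds for all larger $r$. The process $\{X_{rt}\}$ is an autoregression with matrix $A^r$, innovations distributed as $S_r$, and marginal law $\mu$. Since $\alpha(n)$ is nonincreasing, we may assume that $\|A\|\le1/2$ and that $e_0$ satisfies Cramér's condition.

If $|\varphi(\xi)|=1$, the same holds at all integer multiples of $\xi$, so $\xi=0$. By continuity there is $\kappa\in[1/4,1)$ with

$$|\varphi(\xi)|\le\kappa\qquad\text{for }|\xi|\ge1.\tag{12}$$

Put $D=(A^\top)^2$. For $n\le\infty$, split $S_{2n}$ into the independent parts

$$Z_n=\sum_{j<n}A^{2j}e_{2j},\qquad Z_n'=\sum_{j<n}A^{2j+1}e_{2j+1}.$$

Apply Lemma 2.5 to $A^2$ and the even innovations, with $e^\delta=\kappa^{-1/2}$. We obtain events $G_n$ with $P(G_n^c)\le Ce^{-cn}$ such that the measure $\zeta=P(G_n,\ Z_n\in\cdot\,)$ satisfies

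$$\sup_x\zeta(x+A^{2n}\mathbb B)\le C\kappa^{-n/2}e^{-2\lambda n}.\tag{13}$$

The same bound holds with $Z_\infty$ in place of $Z_n$, because $Z_\infty-Z_n$ is independent of $(G_n,Z_n)$.

Every subprobability measure satisfying (13) also satisfies

$$\sup_{\omega_0}\int_{|D^n\xi-\omega_0|\le\sqrt d}|\hat\zeta(\xi)|^2d\xi\le C\kappa^{-n/2}.\tag{14}$$

Indeed, let $\tilde\zeta$ be the image of $\zeta$ under $A^{-2n}$, and substitute $\omega=D^n\xi$. The integral is at most

$$Ce^{2\lambda n}\int|\hat{\tilde\zeta}(\omega)|^2e^{-|\omega-\omega_0|^2/2}d\omega\le Ce^{2\lambda n}\iint e^{-|x-y|^2/2}d\tilde\zeta(x)d\tilde\zeta(y),$$

and (13) bounds the $\tilde\zeta$-mass of every unit ball.

**Existence of the density.** Let

$$\mu^{(m)}=P\Big(\bigcap_{n\ge m}G_n,\ Z_\infty+Z_\infty'\in\cdot\,\Big).$$

Then $\mu-\mu^{(m)}$ is a positive measure of mass at most $Ce^{-cm}$. The sets $\Omega_n=\{\xi:|D^n\xi|\le1\}$ increase to $\mathbb R^d$. Outside $\Omega_{n-1}$, the characteristic function of $Z'_\infty$ has modulus at most $\kappa^{n-1}$, by (12). Since $Z'_\infty$ is independent of the even innovations, (14) gives

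$$\int|\hat\mu^{(m)}|^2\le\mathrm{vol}(\Omega_m)+C\sum_{n>m}\kappa^{2(n-1)}\kappa^{-n/2}\le Ce^{2\lambda m}.$$

By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$\mu(E)\le Ce^{-cm}+Ce^{\lambda m}\mathrm{vol}(E)^{1/2}.$$

Optimizing over $m$ gives $\mu(E)\le C\,\mathrm{vol}(E)^c$. So $\mu$ has a density $f$. Since $\mathrm{vol}\{f>M\}\le1/M$, we also have $\mu\{f>M\}\le CM^{-c}$.

**The mixing bound.** For $M\ge1$ let $\Lambda=\{x:|x|\le M,\ f(x)\le M\}$. Then

$$\mu(\Lambda^c)\le P(|X_0|>M)+CM^{-c}.\tag{15}$$

We may assume that $\mu(\Lambda)>0$, since otherwise the bound obtained below is trivial. Fix Borel sets $E,E'$ and put

$$p=\frac{\mu(E\cap\Lambda)}{\mu(\Lambda)},\qquad g=(\mathbf 1_E-p)\mathbf 1_\Lambda f.$$

Then $|p-\mu(E)|\le\mu(\Lambda^c)$, $\int g=0$, $\|g\|_1\le1$ and $\|g\|_2^2\le M$.

Let $\sigma$ be the convolution of three measures: the image of $g(x)dx$ under $A^{2n}$, the measure $\zeta=P(G_n,Z_n\in\cdot\,)$, and the law of $Z_n'$. In the expectation

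$$E\big[(\mathbf 1_E(X_0)-p)\,\mathbf 1_{E'}(A^{2n}X_0+S_{2n})\big],$$

insert the indicators of $\{X_0\in\Lambda\}$, of $G_n$, and of $\{|A^{2n}X_0+S_{2n}|\le M\}$. The result is $\sigma(E'\cap M\mathbb B)$. Therefore

$$|P(X_0\in E,X_{2n}\in E')-\mu(E)\mu(E')|\le3\mu(\Lambda^c)+P(G_n^c)+CM^{d/2}\|\hat\sigma\|_2,\tag{16}$$

where

$$\hat\sigma(\xi)=\hat g(D^n\xi)\,\hat\zeta(\xi)\prod_{j<n}\varphi\big((A^\top)^{2j+1}\xi\big).$$

If $|D^n\xi|\le2^{-n}$, then $|\hat g(D^n\xi)|\le M2^{-n}$, because $\int g=0$. By (14), this region contributes at most $CM^24^{-n}\kappa^{-n/2}\le CM^2\kappa^{n/2}$ to $\|\hat\sigma\|_2^2$.

If $|D^n\xi|>2^{-n}$, then $|(A^\top)^{2j+1}\xi|\ge2^{n-2j-1}\ge1$ whenever $2j+1\le n$. So the product has modulus at most $\kappa^{n/2}$. Partition $\mathbb R^d$ into unit cubes $Q$. Sobolev's inequality on each cube and Plancherel's theorem give

$$\sum_Q\sup_Q|\hat g|^2\le C\sum_{|\beta|\le d}\|\partial^\beta\hat g\|_2^2\le CM^{2d+1}.$$

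Applying (14) on each set $\{\xi:D^n\xi\in Q\}$, we find that this region contributes at most $CM^{2d+1}\kappa^{n/2}$.

Substituting in (16),

$$\alpha(2n)\le3\mu(\Lambda^c)+Ce^{-cn}+CM^{2d}\kappa^{n/4}.$$

Take $M=\kappa^{-n/(16d)}$ and use (15). This proves (3), and hence (ii).

**Proof of (i).** We return to the original $A$ and $\epsilon_t$. We first show that $\langle\omega,X_0\rangle$ has no atoms when $\omega\ne0$.

If $\langle u,S_d\rangle$ is a.s. constant, then so is $\langle u,A^je_0\rangle$ for $j<d$. By the Cayley–Hamilton theorem this extends to all $j$, and B₃ forces $u=0$. Compactness of the unit sphere then gives $p_0<1$ such that $S_d$ lies in any given hyperplane with probability at most $p_0$. Grouping the terms of (2) in blocks of length $d$, we see that $\langle\omega,X_0\rangle$ is a convergent series of independent variables whose atoms have mass at most $p_0$. By Lévy's theorem [13], such a series has no atoms when the product of the maximal atom masses is zero, as it is here.

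Suppose that (C) fails, and fix $n$. There are $\xi_k$ with $|\xi_k|\to\infty$ and real $\theta_k$ such that $e^{i\langle\xi_k,S_n\rangle-i\theta_k}\to1$ in probability. Put

$$\omega_k=(A^\top)^n\xi_k,\qquad Y_k=e^{i\langle\omega_k,X_0\rangle},\qquad Y_k'=e^{i\langle\xi_k,X_n\rangle-i\theta_k}.$$

Then $|\omega_k|\to\infty$ and $Y_k-Y_k'\to0$ in probability.

Let $m_k$ be the least nonnegative integer for which $\omega_k'=(A^\top)^{m_k}\omega_k$ has norm at most one. For large $k$ we have $|\omega_k'|\ge\|A^{-1}\|^{-1}$. The variable $Y_k$ is distributed as the product of the independent factors $e^{i\langle\omega_k,S_{m_k}\rangle}$ and $e^{i\langle\omega_k',X_0\rangle}$. Along a subsequence, the first factor converges in law and $\omega'_k\to\omega\ne0$. So $Y_k$ converges in law to a measure on the circle without atoms.

Let $\Gamma$ be an arc of mass $1/2$ for this measure. The probabilities of $\{Y_k\in\Gamma\}$, of $\{Y_k'\in\Gamma\}$ and of their intersection all tend to $1/2$. Hence $\alpha(n)=1/4$.

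**Proof of (iii).** If $E|\epsilon_0|^a<\infty$, where we may take $a\le1$, then $E|X_0|^a<\infty$. So (3) gives geometric decay.

Conversely, choose $M$ such that $P(|S_n|>M)\le1/4$ for all $n\le\infty$. If $|X_0|>2M\|A^{-1}\|^n$ and $|S_n|\le M$, then $|A^nX_0+S_n|>M$. Therefore

$$\alpha(n)\ge\Big(\frac34-\frac14\Big)P\big(|X_0|>2M\|A^{-1}\|^n\big).$$

Geometric decay thus forces a moment of some positive order for $X_0$, and hence for $\epsilon_1=X_1-AX_0$. □

**Corollary 2.6.** *Let $Y_t=\sum_{i=1}^pa_iY_{t-i}+\epsilon_t+\sum_{j=1}^qb_j\epsilon_{t-j}$ be a real stationary ARMA process, where $p\ge1$, $a_p\neq0$, and $1-\sum a_iz^i$ has no zeros in $|z|\le1$. Let the $\epsilon_t$ be i.i.d. and nonconstant, with $E\log^+|\epsilon_0|<\infty$.*

*(i) If $\epsilon_0$ satisfies Cramér's condition, then $\{Y_t\}$ is α-mixing. The rate is geometric if $\epsilon_0$ also has a moment of some positive order.*

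*(ii) If $q=0$, then $\{Y_t\}$ is α-mixing if and only if its companion form satisfies (C). In particular, it is never α-mixing when $\epsilon_0$ is purely atomic.*

*Proof.* First let $q=0$. The vector $(Y_t,\dots,Y_{t-p+1})^\top$ satisfies (2) with the companion matrix $A$ and innovations $\epsilon_tv$, where $v=(1,0,\dots,0)^\top$. It is α-mixing exactly when $\{Y_t\}$ is. The vectors $v,Av,\dots,A^{p-1}v$ form a basis, so B₁–B₃ hold. If $\epsilon_0$ is purely atomic, then so is each $S_r$, and (C) fails. This proves (ii).

Also, $\max_{j<p}|\langle\xi,A^jv\rangle|\to\infty$ as $|\xi|\to\infty$. Hence Cramér's condition for $\epsilon_0$ gives (C) with $r=p$, which proves (i) for $q=0$. In general, $Y_t$ is a finite moving average of this AR($p$) process, which only shifts the mixing bound by $q$ lags. □

## 3. Kernel-based estimators for varextropy, residual and past varextropy

In this section, $X_t=\rho X_{t-1}+\epsilon_t$ is a nonnegative stationary AR(1) process with $0<|\rho|<1$. The innovations are i.i.d. and nonconstant, with a moment of some positive order. If this process is α-mixing, Theorem 2.1 supplies both a marginal density $f$ and a geometric mixing rate, so neither has to be assumed.

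Let $K$ be a bounded symmetric probability density with finite variance, and let $\psi_j=j^{-b}$. The recursive estimator of Wolverton and Wagner [23] is

$$f_n(x)=\frac1n\sum_{j=1}^n\frac1{\psi_j}K\Big(\frac{x-X_j}{\psi_j}\Big).$$

Put $\tilde F_n(t)=\int_0^tf_n$. The plug-in estimators of [24] are

$$\hat VJ_2=\frac14\Big[\int_0^\infty f_n^3-\Big(\int_0^\infty f_n^2\Big)^2\Big],$$

$$\hat VJ_{\rm past}(t)=\frac{\int_0^tf_n^3}{4\tilde F_n(t)^3}-\frac{(\int_0^tf_n^2)^2}{4\tilde F_n(t)^4},\qquad
\hat VJ_{\rm res}(t)=\frac{\int_t^\infty f_n^3}{4(1-\tilde F_n(t))^3}-\frac{(\int_t^\infty f_n^2)^2}{4(1-\tilde F_n(t))^4}.$$

**Theorem 3.1.** *Suppose that the process is α-mixing, $\int f^3<\infty$ and $0<b<2/3$. Then $\hat VJ_2\to VJ(X_0)$ a.s. For each $\gamma>0$, the past and residual estimators converge a.s. to the past and residual varextropy, uniformly on $\{t:F(t)\ge\gamma\}$ and $\{t\ge0:1-F(t)\ge\gamma\}$, respectively.*

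*Proof.* Write $\Delta=f_n-Ef_n=n^{-1}\sum_{j\le n}\Delta_j$, where $\Delta_j$ is the centred $j$th kernel term. Then $\|\Delta_j\|_\infty\le Cn^b$ and $\|\Delta_j\|_1\le2$.

Let $l\in\{1,2\}$ and $I_n=[-n^s,n^s]$. Both $X_0$ and $K$ have polynomially bounded tails. So for a large fixed $s$,

$$E\int_{I_n^c}\Delta^{2l}\le Cn^{3b}\int_{I_n^c}Ef_n\le Cn^{-2}.\tag{17}$$

Put $q_n=\lceil(\log n)^2\rceil$, fix $k\ge1$, and expand $E(\int_{I_n}\Delta^{2l})^k$ as a sum over $2lk$ time indices. We use the inequality $|\mathrm{Cov}(U,V)|\le4\alpha(q_n)\|U\|_\infty\|V\|_\infty$ for functions of a past and a future separated by $q_n$ [9].

Suppose that one index is farther than $q_n$ from all the others. Two applications of this inequality bound the expectation of the integrand by $Cn^{2lkb}\alpha(q_n)$. Since the mixing is geometric, all such terms together are smaller than any power of $n$.

In each remaining term, the indices form at most $lk$ clusters. There are at most $Cn^{lk}q_n^{2lk}$ such terms. By Hölder's inequality, each is at most $Cn^{-2lk}n^{(2l-1)bk}$. Thus

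$$E\Big(\int_{I_n}\Delta^{2l}\Big)^k\le C\big(q_n^{2l}\,n^{(2l-1)b-l}\big)^k.\tag{18}$$

Take $l=2$ and $k$ large. Then (17), (18) and the Borel–Cantelli lemma give $\|\Delta\|_4\to0$ a.s. Since $\|\Delta\|_1\le2$, we also have $\Delta\to0$ in $L^2$ and $L^3$.

The function $Ef_n$ is a Cesàro mean of convolutions of $f$ with an approximate identity, so it tends to $f$ in $L^2$ and $L^3$. Hence $f_n\to f$ a.s. in these norms, and in $L^1$ by Scheffé's lemma. The integrals of $f_n$, $f_n^2$ and $f_n^3$ therefore converge uniformly over all intervals, which proves the assertions. □

**Theorem 3.2.** *Suppose that $\varphi(\xi)\to0$ as $|\xi|\to\infty$, and that $1/4<b<1/2$. Put $w=\frac34f^2-f\int f^2$. Then*

$$\sqrt n\,\big(\hat VJ_2-VJ(X_0)\big)\xrightarrow{d}N\Big(0,\ \sum_{j\in\mathbb Z}\mathrm{Cov}\big(w(X_0),w(X_j)\big)\Big).$$

*Proof.* Condition (C) holds, so the mixing is geometric. The product $\hat f(\xi)=\prod_{j\ge0}\varphi(\rho^j\xi)$ decays faster than any power of $|\xi|$. Hence $f$ and all its derivatives are bounded and square integrable. Taylor's formula gives $\|Ef_n-f\|_2+\|Ef_n-f\|_\infty=O(n^{-2b})$.

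Use (17), (18) with $k=1$, and $\|\Delta\|_3^3\le\|\Delta\|_2\|\Delta\|_4^2$. Since $b<1/2$, these give

$$\|f_n-f\|_2^2+\|f_n-f\|_3^3=o_P(n^{-1/2}).$$

The function $w$ vanishes on $(-\infty,0)$ and has a bounded second derivative. Expanding the cube and the square in (1), we obtain

$$\hat VJ_2-VJ(X_0)=\int w\,(f_n-f)+o_P(n^{-1/2})=\frac1n\sum_{j=1}^n\big(w(X_j)-Ew(X_0)\big)+O(n^{-2b})+o_P(n^{-1/2}).$$

The term $O(n^{-2b})$ is negligible because $b>1/4$. The central limit theorem for bounded stationary sequences with $\sum\alpha(n)<\infty$ [9] completes the proof. □

## 4. Examples

**Example 4.1 (Exponential and gamma models).** The model simulated in [24] has $\rho=0.2$ and exponential innovations, and both theorems of Section 3 apply to its stationary version. The bandwidth $\psi_j=j^{-1/2}$ used there is covered by Theorem 3.1.

In the gamma AR(1) model with shape $k$ and $0<\rho<1$ (see Lawrance [14]), one has $|\varphi(\xi)|\to\rho^k$, so (C) holds. Here $\int f^3=\infty$ when $k\le2/3$. Thus α-mixing alone does not imply finite varextropy.

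**Example 4.2 (Cantor innovations).** Let $\rho=1/3$ and let $\epsilon_t$ have the Cantor distribution on $[0,1]$, so that

$$|\varphi(\xi)|=\prod_{m\ge1}|\cos(\xi/3^m)|.$$

If $|\xi|\ge1$, then $|\xi|/3^m\in[1/3,1)$ for some $m\ge1$. Hence $|\varphi(\xi)|\le\kappa=\cos(1/3)$. By Theorem 2.1, the process is geometrically α-mixing and has a marginal density.

On the other hand, the characteristic function of $S_n$ has modulus $|\varphi(\pi)|^n>0$ at $\pi3^m$ for every $m\ge n$. So $S_n$ has no density. By the Jessen–Wintner theorem [10], a convergent series of independent discrete variables has a law that is either absolutely continuous or singular. Thus $S_n$ is singular, and the law of $(X_0,X_n)$ is singular with respect to $\mu\otimes\mu$ for every $n$. The process is therefore not β-mixing (absolutely regular), and none of the sufficient conditions recalled in Section 1 applies to it.

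Its varextropy is finite. To see this, note that for every integer $k\ge1$,

$$\sum_{i=0}^2|\cos(x+i\pi/3)|^k\le s_k:=1+2(\sqrt3/2)^k.$$

Splitting the interval into three periods at each step, we get by induction

$$\int_0^{\pi3^n}\prod_{m=1}^n|\cos(u/3^m)|^k\,du\le\pi s_k^n.$$

Moreover, $|\hat f(3^ku)|\le|\varphi(u)|^k|\hat f(u)|$, and $|\hat f(u)|\le\kappa^n$ for $|u|\ge3^{n-1}$. Choosing $k$ with $\kappa s_k<1$ and summing over $n$ shows that $\hat f$ is integrable. So $f$ is bounded, and Theorem 3.1 applies although no two observations have a joint density.

## 5. Conclusion

Under B₁–B₃, an autoregression is α-mixing exactly when its noise, accumulated over finitely many steps, satisfies Cramér's condition. Otherwise its mixing coefficients are maximal at every lag. In these models α-mixing already implies a marginal density and, given a moment of any positive order, a geometric rate. For nonnegative AR(1) processes with such a moment, α-mixing and finite varextropy therefore suffice for strong consistency of the recursive plug-in estimators of Section 3. For ARMA models with a moving-average part, we have proved only a sufficient condition.

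## References

[1] Andrews, D. W. K. (1984). Non-strong mixing autoregressive processes. Journal of Applied Probability, 21, 930–934.

[2] Athreya, K. B., & Pantula, S. G. (1986). Mixing properties of Harris chains and autoregressive processes. Journal of Applied Probability, 23, 880–892.

[3] Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. Probability Surveys, 2, 107–144.

[4] Chanda, K. C. (1974). Strong mixing properties of linear stochastic processes. Journal of Applied Probability, 11, 401–408.

[5] Daubechies, I., & DeVore, R. (2003). Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order. Annals of Mathematics, 158, 679–710.

[6] Feng, D.-J., & Hu, H. (2009). Dimension theory of iterated function systems. Communications on Pure and Applied Mathematics, 62, 1435–1500.

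[7] Gorodetskii, V. V. (1977). On the strong mixing property for linear sequences. Theory of Probability and Its Applications, 22, 411–413.

[8] Hochman, M. (2014). On self-similar sets with overlaps and inverse theorems for entropy. Annals of Mathematics, 180, 773–822.

[9] Ibragimov, I. A., & Linnik, Yu. V. (1971). Independent and Stationary Sequences of Random Variables. Wolters-Noordhoff, Groningen.

[10] Jessen, B., & Wintner, A. (1935). Distribution functions and the Riemann zeta function. Transactions of the American Mathematical Society, 38, 48–88.

[11] Kaimanovich, V. A., & Vershik, A. M. (1983). Random walks on discrete groups: Boundary and entropy. The Annals of Probability, 11, 457–490.

[12] Lad, F., Sanfilippo, G., & Agrò, G. (2015). Extropy: Complementary dual of entropy. Statistical Science, 30, 40–58.

[13] Lévy, P. (1931). Sur les séries dont les termes sont des variables éventuelles indépendantes. Studia Mathematica, 3, 119–155.

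[14] Lawrance, A. J. (1982). The innovation distribution of a gamma distributed autoregressive process. Scandinavian Journal of Statistics, 9, 234–236.

[15] Mokkadem, A. (1988). Mixing properties of ARMA processes. Stochastic Processes and their Applications, 29, 309–315.

[16] Pham, T. D., & Tran, L. T. (1985). Some mixing properties of time series models. Stochastic Processes and their Applications, 19, 297–303.

[17] Polyanskiy, Y., & Wu, Y. (2025). Information Theory: From Coding to Learning. Cambridge University Press.

[18] Rosenblatt, M. (1956). A central limit theorem and a strong mixing condition. Proceedings of the National Academy of Sciences, 42, 43–47.

[19] Rosenblatt, M. (1971). Markov Processes: Structure and Asymptotic Behavior. Springer, New York.

[20] Shmerkin, P. (2014). On the exceptional set for absolute continuity of Bernoulli convolutions. Geometric and Functional Analysis, 24, 946–958.

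[21] Vaselabadi, N. M., Tahmasebi, S., Kazemi, M. R., & Buono, F. (2021). Results on varextropy measure of random variables. Entropy, 23, 356.

[22] Withers, C. S. (1981). Conditions for linear processes to be strong-mixing. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 57, 477–480.

[23] Wolverton, C., & Wagner, T. J. (1969). Asymptotically optimal discriminant functions for pattern classification. IEEE Transactions on Information Theory, 15, 258–265.

[24] Zamini, R., Goodarzi, F., & Salimi, M. (2024). Nonparametric estimators for varextropy under α-mixing condition with appliction in exponential AR(1) model. Journal of Mahani Mathematical Research, 13(2), 547–563.
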